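# Many-server queues with customer abandonment: Removing the curse of dimensionality for $M/Ph/n+M$ queues with bounded time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the stationary distribution of a queue with Poisson arrivals, $n$ servers, $d$-phase service times, and exponential or infinite patience times. Each positive queue length carries $\binom{n+d-1}{d-1}$ states, so this queue is often replaced by a diffusion model. We work with the queue itself. Suppose that it is stable and that, in units of the mean service time, the phase rates, the mean remaining service times, the abandonment rate, the traffic intensity $\rho$, and $1/\rho$ are at most $\kappa$. Then a deterministic algorithm attains total variation error $\varepsilon$ in
$$O(d^3)+M\exp\big(C\sqrt{\log(M/\varepsilon)}\big)$$
real arithmetic operations, where $C$ depends only on $\kappa$. The size parameter $M$ is $O(n)$ when the abandonment rate or $n(1-\rho)$ is bounded below by a positive constant. The algorithm uses Erlang's product form as a reference density. We prove that the stationary distribution has a geometrically convergent expansion around this density, at a rate independent of $n$ and $d$.

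## 1. Introduction

This paper concerns the numerical solution of a queue with many parallel servers. Such queues describe call centers and hospital wards, where service times are far from exponential and waiting customers may leave. A standard model is the $M/Ph/n+M$ queue, which has Poisson arrivals, phase-type service times, and exponential patience times. It is a Markov chain, but its state must record how many servers are in each of the $d$ phases. With five hundred servers and ten phases, there are more than $10^{18}$ states for each queue length.

He and Dai (2011) avoided this state space by replacing the queue with a $d$-dimensional diffusion process. They computed its stationary density by finite elements, in a Hilbert space weighted by a *reference density*. Three difficulties remain in that approach. The diffusion model has an error that further computation cannot reduce. The reference density rests on a tail conjecture, which Goldberg, Mukherjee and Li (2018) later disproved. Finally, the number of basis functions is exponential in $d$. He and Dai closed by suggesting that a reference density closer to the stationary density might relieve the last difficulty.

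We show that for Poisson arrivals and exponential patience times, all three difficulties can be avoided by applying the idea of a reference density to the queue itself. Under the bounds in (2.1) below, Theorem 1 computes the whole stationary distribution to accuracy $\varepsilon$ in
$$O(d^3)+M\,(M/\varepsilon)^{o(1)}$$
operations, where $M$ is the size parameter in (2.2). The second term does not depend on $d$. The theorem covers underloaded, critically loaded, and overloaded queues, as well as stable $M/Ph/n$ queues without abandonment. In the Quality- and Efficiency-Driven (QED) regime, $M=O(n)$. Accuracy $n^{-a}$, for any fixed $a$, then costs $O(d^3)+n^{1+o(1)}$ operations.

The algorithm has three ingredients. First, the reference density makes the phases of the busy servers independent, as in Erlang's loss system. Second, we choose a basis for a single server in which the phase dynamics raise the basis index by at most one. Products of these basis functions are labeled by integer partitions. Third, we prove that the coefficient of a partition decays geometrically in the sum of its parts (Theorem 2). There are only $e^{O(\sqrt m)}$ partitions with sum at most $m$, whatever $n$ and $d$ are.

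The main step is an energy inequality, Lemma 3. The reference density violates the balance equations when the last server becomes busy, by an amount that grows with $n$. A commutation identity shows that the violation costs only a constant in the relevant quadratic form.

Exact methods for multi-server queues with phase-type service include those of Takahashi and Takami (1976), Ramaswami and Lucantoni (1985), and Bertsimas (1990); see also He and Alfa (2018). Their unknowns are indexed by the phase configurations of the servers. Brandwajn and Begin (2016) proposed a reduced state description of size linear in $n$ and $d$. It is a fixed approximation whose accuracy was assessed empirically. Braverman and Dai (2017) proved an $O(n^{-1/2})$ error bound for the diffusion model in the QED regime, and Jin, Pang, Xu and Xu (2021) analyzed its simulation. To our knowledge, no earlier deterministic method reaches a prescribed accuracy at a cost polynomial in both $n$ and $d$, even under (2.1).

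Several of our tools come from elsewhere. Reference densities were introduced by Dai and Harrison (1992). The product form is that of Sevastyanov (1957), and the basis functions are the multivariate Krawtchouk polynomials of Griffiths (1971). Doi (1976) used creation and annihilation operators for Markov particle systems. Exponentially weighted energy estimates go back to Agmon (1982). Our single-server basis resembles the chain mapping for open quantum systems (Chin et al., 2010), and weighted truncations are familiar from parametric differential equations (Cohen, DeVore and Schwab, 2011).

Section 2 introduces the queue. Section 3 presents the algorithm and the two theorems, which are proved in Sections 4 and 5. Section 6 concludes. The proof of Proposition 2, an auxiliary stability bound, is in the appendix.

### Notation

Vectors are columns, a prime denotes transposition, and $\mathbf 1$ is the vector of ones. We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, $a^+=a\vee0$, and $1/0=\infty$. For a signed measure $\mu$ on a countable set, $|\mu|_1=\sum_x|\mu(x)|$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ in (2.1) and may change from line to line. An operation is an exact arithmetic operation, comparison, or square root of real numbers.

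## 2. The $M/Ph/n+M$ queue

Customers arrive at rate $\lambda$ and are served in order of arrival by $n$ servers. Each waiting customer abandons at rate $\alpha\ge0$. The mean service time is taken as the unit of time. Put $\rho=\lambda/n$ and $\beta=\sqrt n(1-\rho)$.

The service time distribution has parameters $(p,\nu,P)$. The first phase has distribution $p$, phase $j$ ends at rate $\nu_j$, and the routing matrix $P$ is transient and substochastic with zero diagonal. Put
$$T=\operatorname{diag}(\nu)(P-I),\qquad s=-T\mathbf 1,\qquad \zeta=-T^{-1}\mathbf 1,\qquad \gamma'=-p'T^{-1}.$$
Then $s_j$ is the completion rate in phase $j$, $\zeta_j$ is the mean remaining service time from phase $j$, and $p'\zeta=\gamma'\mathbf 1=1$. Unreachable phases are deleted, so every $\gamma_j$ is positive.

Throughout the paper we assume that $\alpha>0$ or $\rho<1$, and that for some $\kappa\ge2$,
$$\max_j\nu_j\le\kappa,\qquad \max_j\zeta_j\le\kappa,\qquad \alpha\le\kappa,\qquad \kappa^{-1}\le\rho\le\kappa. \tag{2.1}$$
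Every phase-type distribution satisfies the first two bounds for some $\kappa$. A fixed $\kappa$ allows arbitrarily many phases. For example, it allows all hyperexponential distributions of mean one with rates in $[\kappa^{-1},\kappa]$. The size parameter is
$$M=2n+\min\Big\{\frac1{(1-\rho)^+},\frac n\alpha\Big\}. \tag{2.2}$$

Let $\bar F_j(t)=(e^{tT}\mathbf 1)_j$ and $\bar F(t)=p'e^{tT}\mathbf 1$. Markov's inequality gives $\bar F_j(2\kappa)\le1/2$ for all $j$. Hence
$$e^{-\kappa t}\le\bar F_j(t)\le2e^{-ct}. \tag{2.3}$$

A state is a pair $x=(N,z)$. The *level* $N$ is the number of customers in the system, and $z_j$ is the number of servers in phase $j$. We always write $k=N\wedge n=\mathbf 1'z$ and $q=q_N=(N-n)^+$. The state process $X(t)=(N(t),Z(t))$ is an irreducible Markov chain with generator $\mathcal G$. Let $\mathcal G_B$ be the submatrix of $\mathcal G$ on levels $0,\ldots,B$. It generates the chain killed on exceeding level $B$, so it is invertible.

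**Lemma 1.** *The chain has a stationary distribution $\pi$. For some $\eta=c/M$, we have $\mathbb E_\pi e^{\eta N}\le CM^2$ and*
$$\mathbb P_x\Big[\max_{u\le t}N(u)>y\Big]\le Ce^{-\eta y}\big(e^{\eta N(0)}+t\big). \tag{2.4}$$
*If $B\ge M$ and $x$ has level at most $B$, then*
$$\mathbb E_xe^{\eta N(t)}\le CM^2\qquad\text{for }t\ge CB^2. \tag{2.5}$$

*Proof.* The mean workload $W=q+\zeta'z$ satisfies $|W-N|\le\kappa n$ and
$$\mathcal GW=\lambda-k-\alpha q. \tag{2.6}$$
Its jumps are bounded by $C$ and occur at rate at most $Cn+\alpha q$. So $V=e^{\eta W}$ is within a constant factor of $e^{\eta N}$, and
$$\mathcal GV\le\eta V\big[\lambda-k-\alpha q+C\eta(n+\alpha q)\big].$$
By (2.2), either $n-\lambda\ge n/M$ or $\alpha\ge n/M$. In both cases, if $\eta M$ is a small enough constant, the bracket is at most $-1/(2M)$ for $q\ge CM$. On the remaining states, $V\le C$ and $\mathcal GV\le C$. Thus $\mathcal GV\le-cM^{-2}V+C$. The assertions follow from Foster's criterion, Dynkin's formula, and optional stopping. ∎

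## 3. An algorithm for the stationary distribution

### 3.1 A reference density

We take
$$r(N,z)=w_N\,\frac{k!}{z_1!\cdots z_d!}\prod_{j=1}^d\gamma_j^{z_j},\qquad w_N=\frac{\lambda^k/k!}{\sum_{i=0}^n\lambda^i/i!}.$$
On levels up to $n$, this is the stationary distribution of the loss system. Every higher level is a copy of level $n$. For a signed measure $\mu$, put $\|\mu\|^2=\sum_x\mu(x)^2/r(x)$. Since $w_N\le1$,
$$|\mu|_1\le\sqrt{B+1}\,\|\mu\|\qquad\text{if $\mu$ is supported on levels }0,\ldots,B. \tag{3.1}$$

### 3.2 Basis functions

Let $\mathcal H$ be $\mathbb R^d$ with inner product $\langle u,v\rangle=\sum_j\gamma_ju_jv_j$. Let $H$ be the adjoint of $T$ in $\mathcal H$, and put $\varphi_j=p_j/\gamma_j$. Then
$$H\mathbf 1=-\varphi,\qquad H^*\mathbf 1=-s,\qquad\langle\varphi,\mathbf 1\rangle=\langle s,\mathbf 1\rangle=1. \tag{3.2}$$
Choose an orthonormal basis $v_0=\mathbf 1,v_1,\ldots,v_{d-1}$ such that
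$$H_{ij}:=\langle v_i,Hv_j\rangle=0\qquad\text{for }i>j+1. \tag{3.3}$$
Householder reduction to Hessenberg form produces such a basis in $O(d^3)$ operations. By (3.2), $\varphi$ lies in the span of $v_0$ and $v_1$.

For $k\ge0$, let $\mathcal F_k$ be the space of symmetric tensors in $\mathcal H^{\otimes k}$. Its elements are symmetric functions of $k$ phases. Equivalently, they are functions of $z$, with the inner product of the multinomial distribution.

Let $\omega=(\omega_1\ge\cdots\ge\omega_l)$ be an integer partition with $l\le k$ parts, all in $\{1,\ldots,d-1\}$. We call $l$ its *degree* and $|\omega|=\sum_i\omega_i$ its *weight*. Let $\Psi_{k,\omega}$ be the normalized symmetrization of
$$v_{\omega_1}\otimes\cdots\otimes v_{\omega_l}\otimes v_0^{\otimes(k-l)}.$$
These functions form an orthonormal basis of $\mathcal F_k$. We represent a signed measure by
$$\mu(N,z)=\frac{r(N,z)}{\sqrt{w_N}}\,g_N(z),\qquad g_N=\sum_\omega g_{N,\omega}\Psi_{k,\omega},$$
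and call the numbers $g_{N,\omega}$ its *coefficients*. The mass of level $N$ is $\sqrt{w_N}\,g_{N,\emptyset}$, and $\|\mu\|^2=\sum g_{N,\omega}^2$.

### 3.3 The balance equations

For an operator $A$ on $\mathcal H$, let $\widehat A$ be the sum of its actions on the $k$ tensor factors. For $u\in\mathcal H$, define $a(u):\mathcal F_k\to\mathcal F_{k-1}$ by
$$(a(u)g)(j_2,\ldots,j_k)=\sqrt k\sum_{j_1}\gamma_{j_1}u_{j_1}g(j_1,\ldots,j_k),$$
with $a(u)=0$ on $\mathcal F_0$. Its adjoint sends $g\in\mathcal F_{k-1}$ to $\sqrt k$ times the symmetrization of $u\otimes g$. The following standard identities are immediate from the definitions:
$$a(v)^*a(u)=\widehat{v\langle u,\cdot\rangle},\qquad a(u)a(v)^*=a(v)^*a(u)+\langle u,v\rangle. \tag{3.4}$$
If a basis function has $i$ factors equal to $v_j$, then $a(v_j)$ maps it to $\sqrt i$ times the basis function with one such factor removed. Also, $\widehat H=\sum H_{ij}a(v_i)^*a(v_j)$.

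If $\mu$ is represented by $g$, then $\mu\mathcal G$ is represented by
$$(\mathcal Lg)_N=\widehat Hg_N-(\lambda+\alpha q_N)g_N+U_Ng_{N-1}+D_{N+1}g_{N+1}, \tag{3.5}$$
where $U_0=0$ and
$$\begin{aligned}U_N&=\sqrt\lambda\,a(\varphi)^*,& D_N&=\sqrt\lambda\,a(s)&&\text{for }1\le N\le n,\\ U_N&=\lambda,& D_N&=a(\varphi)^*a(s)+\alpha q_N&&\text{for }N>n.\end{aligned}$$
To check this, let $\phi_N=\sqrt{w_N}g_N$ be the density of $\mu(N,\cdot)$ with respect to the multinomial distribution. The term $\widehat H\phi_N$ accounts for phase changes and for the mass lost through completions. For $N\le n$, arrivals add $\lambda N^{-1/2}a(\varphi)^*\phi_{N-1}$ to level $N$, and completions add $N^{1/2}a(s)\phi_N$ to level $N-1$. For $N>n$, a completion starts a new service and adds $a(\varphi)^*a(s)\phi_N$ to level $N-1$. Now use $w_N/w_{N-1}=\lambda/N$ for $N\le n$.

### 3.4 An approximate stationary distribution

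Fix integers $B$ and $m$. Let $\mathcal V$ be the space of signed measures whose coefficients vanish unless $N\le B$ and $|\omega|\le m$. The algorithm returns the coefficients of
$$\hat\pi=\operatorname*{arg\,min}\big\{\|\mu\mathcal G_B\|:\ \mu\in\mathcal V,\ \mu\text{ has total mass }1\big\}. \tag{3.6}$$
This is a linear least squares problem. Its solution is unique because $\mathcal G_B$ is invertible.

**Theorem 1.** *For each $\kappa$ there are constants $C_*$ and $C$ with the following property. Consider a queue satisfying (2.1), with $\alpha>0$ or $\rho<1$. For $0<\varepsilon\le1/2$, put*
$$L=\log(M/\varepsilon),\qquad B=\lceil C_*ML\rceil,\qquad m=\lceil C_*L\rceil.$$
*Then $|\hat\pi-\pi|_1\le\varepsilon$, and the mean queue lengths under $\hat\pi$ and $\pi$ differ by at most $\varepsilon$. The coefficients of $\hat\pi$, and hence the masses of all its levels, can be computed in*
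$$O(d^3)+M\exp(C\sqrt L)$$
*operations. For fixed $d$ and $\kappa$, the number of operations is also $O(ML^{3d+1})$.*

The truncation in (3.6) works for the following reason.

**Theorem 2.** *Under the same assumptions, there are $\theta>0$ and $C$, depending only on $\kappa$, such that the coefficients of $\pi$ satisfy*
$$\sum_{N,\omega}e^{2\theta|\omega|}g_{N,\omega}^2\le(2n)^C.$$

In particular, $\sum_x\pi(x)^2/r(x)$ is finite. This is the counterpart for the queue of the square-integrability condition that He and Dai assume of a reference density.

## 4. Decay of the coefficients

For $\theta\in[0,1]$, define $\Lambda$ on $\mathcal H$ by $\Lambda v_j=e^{\theta j}v_j$. The operator $\Gamma=\Lambda^{\otimes k}$ multiplies $\Psi_{k,\omega}$ by $e^{\theta|\omega|}$. Put $\|\mu\|_\theta^2=\sum_N\|\Gamma g_N\|^2$. Conjugation by $\Gamma$ preserves the form of (3.5) and replaces $H$, $\varphi$, and $s$ by
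$$H_\theta=\Lambda H\Lambda^{-1},\qquad\varphi_\theta=\Lambda\varphi,\qquad s_\theta=\Lambda^{-1}s.$$
These still satisfy (3.2).

### 4.1 A single server

**Lemma 2.** *There is $\theta>0$, depending only on $\kappa$, such that $\|s_\theta\|+\|\varphi_\theta\|\le C$ and*
$$-\langle H_\theta u,u\rangle\ge\tfrac12\langle s_\theta,u\rangle^2+\tfrac12\langle\varphi_\theta,u\rangle^2+c\,\|u-\langle u,\mathbf 1\rangle\mathbf 1\|^2 \tag{4.1}$$
*for all $u\in\mathcal H$. Moreover, $\|\Lambda e^{tH}\varphi\|\le Ce^{-ct}$.*

*Proof.* If $A$ is a nonnegative matrix with $\gamma'A\le\gamma'$, the Cauchy–Schwarz inequality gives $\|A\|^2\le\max_j(A\mathbf 1)_j$ on $\mathcal H$. Taking $A=I+T/\kappa$ gives $\|T\|\le2\kappa$. Taking $A=e^{tT}$ and integrating over $t$ gives $\|T^{-1}\|\le C$, by (2.3). It follows from (3.2) that $\|s_\theta\|\le2\kappa$ and $\|\varphi_\theta\|\le2\kappa e^\theta$.

Consider the quadratic form
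$$J_\theta(u)=-\langle H_\theta u,u\rangle-\tfrac12\langle s_\theta,u\rangle^2-\tfrac12\langle\varphi_\theta,u\rangle^2.$$
By (3.2), it is unchanged when a multiple of $\mathbf 1$ is added to $u$.

First let $\theta=0$. We may assume $\langle s,u\rangle=0$. We have
$$-2\langle Tu,u\rangle=\sum_i\gamma_i\Big(\sum_{j\ne i}T_{ij}(u_j-u_i)^2+s_iu_i^2\Big)+\sum_ip_iu_i^2.$$
The last sum is at least $\langle\varphi,u\rangle^2$. The rates in the parentheses add up to $\nu_i$, so the expression in parentheses is at least $(Tu)_i^2/\kappa$. Hence $J_0(u)\ge\|Tu\|^2/(2\kappa)\ge c\|u\|^2$. This proves (4.1) for $\theta=0$. The bound also holds for the Hermitian extension of $J_0$ to complex vectors.

For $\theta>0$, we may assume $u=\sum_{j\ge1}u^jv_j$, where superscripts denote coordinates in the basis $(v_j)$. Put $b=\sum_jH_{j+1,j}u^{j+1}u^j$, so that $|b|\le2\kappa\|u\|^2$. The function
$$\Phi(\xi)=\operatorname{Re}\Big(b\xi+\sum_{i\le j}H_{ij}u^iu^j\xi^{j-i}\Big)+\frac12\Big|\sum_js^ju^j\xi^j\Big|^2+\frac12(\varphi^1u^1)^2$$
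is subharmonic on the complex plane. On the unit circle, (3.3) gives
$$\Phi(\xi)=-J_0\Big(\sum_j\xi^ju^jv_j\Big)\le-c\|u\|^2.$$
By the maximum principle, the same bound holds at $\xi=e^{-\theta}$. Therefore
$$-J_\theta(u)=\Phi(e^{-\theta})+(e^\theta-e^{-\theta})b+\tfrac12(e^{2\theta}-1)(\varphi^1u^1)^2\le(C\theta-c)\|u\|^2,$$
and (4.1) follows for small $\theta$.

Since $\langle\varphi_\theta,\mathbf 1\rangle=1$ and $\|\varphi_\theta\|\le C$, the right side of (4.1) is at least $c\|u\|^2$ for every $u$. Thus $\|e^{tH_\theta}\|\le e^{-ct}$. Finally, $\Lambda e^{tH}\varphi=e^{tH_\theta}\varphi_\theta$. ∎

This $\theta$ is fixed from now on.

### 4.2 An energy inequality

When the queue is lightly loaded, we need an additional weight on the levels. Let $K$ be a positive integer to be chosen. Put $\tau=(1+n^{-1/2})^{-1}$ if $\beta\ge K$, and $\tau=1$ otherwise. Let $\widetilde{\mathcal L}$ be the operator $\mathcal L$ in the variables
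$$f_N=\tau^{-q_N}\Gamma g_N. \tag{4.2}$$
It is given by (3.5) with $H_\theta,\varphi_\theta,s_\theta$, except that for $N>n$, $U_N$ is divided by $\tau$ and $D_N$ is multiplied by $\tau$. Let $\Pi_l$ be the projection onto the basis functions of degree at most $l$.

**Lemma 3.** *There is a choice of $K$, depending only on $\kappa$, such that every finitely supported $f$ satisfies*
$$\langle\widetilde{\mathcal L}f,f\rangle\le-\|f\|^2+C\sum_{N\in\mathcal R}\|\Pi_Kf_N\|^2.$$
*Here $\mathcal R$ is a set of levels on which $\tau^{q_N}=1$ and $w_N\ge c/n$.*

*Proof.* Write $a_s=a(s_\theta)$, $a_\varphi=a(\varphi_\theta)$, and $y_N=\|f_N\|$. Define $\delta_N\ge0$ and $\sigma_N\ge0$ by
$$\delta_Ny_N^2=\sum_\omega\deg(\omega)f_{N,\omega}^2,\qquad\sigma_N^2y_N^2=\tfrac12\|a_s^*f_N\|^2+\tfrac12\|a_\varphi^*f_N\|^2.$$
If $y_N=0$, take $\delta_N=0$ and $\sigma_N=\sqrt k$. By (3.4),
$$\|a(u)^*f_N\|^2=\|a(u)f_N\|^2+\|u\|^2y_N^2. \tag{4.3}$$
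Also $\|a(\mathbf 1)f_N\|^2=(k-\delta_N)y_N^2$, and $\|a(u)f_N\|^2\le\|u\|^2\delta_Ny_N^2$ for $u\perp\mathbf 1$. Both $s_\theta-\mathbf 1$ and $\varphi_\theta-\mathbf 1$ are orthogonal to $\mathbf 1$, so
$$|\sigma_N-\sqrt k|\le C(1+\sqrt{\delta_N}). \tag{4.4}$$

*Diagonal terms.* Sum (4.1) over the tensor factors and use (3.4) and (4.3). This gives
$$-\langle\widehat{H_\theta}f_N,f_N\rangle\ge(\sigma_N^2+c\delta_N-C)y_N^2. \tag{4.5}$$

*Off-diagonal terms.* Let $E_N$ be the part of $\langle\widetilde{\mathcal L}f,f\rangle$ that couples levels $N-1$ and $N$. For $1\le N\le n$,
$$E_N=\sqrt\lambda\,\langle(a_s+a_\varphi)f_N,f_{N-1}\rangle.$$
The operator can be placed on either side of the inner product. Hence
$$E_N\le2\sqrt\lambda\,(\sigma_N\wedge\sigma_{N-1})\,y_Ny_{N-1}\le\sqrt\lambda\,(\sigma_Ny_N^2+\sigma_{N-1}y_{N-1}^2). \tag{4.6}$$
For $N>n$,
$$E_N=(\lambda/\tau+\tau\alpha q_N)\langle f_N,f_{N-1}\rangle+\tau\langle a_sf_N,a_\varphi f_{N-1}\rangle.$$
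By (3.4), the last inner product has two expressions:
$$\langle a_sf_N,a_\varphi f_{N-1}\rangle=\langle a_\varphi^*f_N,a_s^*f_{N-1}\rangle-\langle s_\theta,\varphi_\theta\rangle\langle f_N,f_{N-1}\rangle.$$
Apply $\langle u,v\rangle\le\frac12(\|u\|^2+\|v\|^2)$ to each expression and average the two bounds. After averaging, $a_s$ and $a_\varphi$ enter equally at each of the two levels. Using (4.3) and $q_N=q_{N-1}+1$, we get
$$E_N\le\frac12\sum_{i\in\{N-1,N\}}\big(\lambda/\tau+\tau\sigma_i^2+\alpha q_i+C\big)y_i^2. \tag{4.7}$$

*Summation.* Combining (4.5)–(4.7),
$$-\langle\widetilde{\mathcal L}f,f\rangle\ge\sum_N(c\delta_N+b_N-C)y_N^2,$$
where
$$b_N=(\sigma_N-\sqrt\lambda)^2\quad\text{for }N<n,\qquad b_N=(1-\tau)(\sigma_N^2-\lambda/\tau)\quad\text{for }N>n,$$
and $b_n$ is the average of the two expressions.

For $N<n$, (4.4) gives $(\sqrt N-\sqrt\lambda)^2\le2b_N+C(1+\delta_N)$. Now let $N\ge n$. If $\tau=1$, then $b_N\ge0$. If $\tau<1$, then $\beta>0$ and
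$$1-\tau=\frac1{1+\sqrt n},\qquad\frac\lambda\tau\le n-(\beta-1)\sqrt n,\qquad\sigma_N^2\ge n-C\sqrt n\,(1+\sqrt{\delta_N}).$$
So in that case $b_N\ge\beta/4-C(1+\sqrt{\delta_N})$.

Put $\chi_N=(\sqrt N-\sqrt\lambda)^2$ for $N<n$ and $\chi_N=\beta1_{\{\tau<1\}}$ for $N\ge n$. We have shown that
$$-\langle\widetilde{\mathcal L}f,f\rangle\ge\sum_{N,\omega}\big(c_1(\deg(\omega)+\chi_N)-C_1\big)f_{N,\omega}^2,$$
where $c_1$ and $C_1$ depend on $\kappa$ but not on $K$. Take $K\ge(C_1+1)/c_1$ and $\mathcal R=\{N:\chi_N<K\}$. The inequality of the lemma follows.

If $\mathcal R$ contains a level $N\ge n$, then $\tau=1$ and $\beta<K$. So $\tau^{q_N}=1$ on $\mathcal R$. If $N\ge n$ and $\lambda\ge n$, then $w_N=\max_{i\le n}w_i\ge1/(n+1)$. For every other $N\in\mathcal R$, (2.1) gives $|k-\lambda|\le C\sqrt\lambda$. Stirling's formula then yields
$$w_N\ge e^{-\lambda}\frac{\lambda^k}{k!}\ge\frac{c}{\sqrt{k+1}}\,e^{-(k-\lambda)^2/\lambda}\ge\frac cn.\qquad∎$$

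### 4.3 Coefficients of low degree

Lemma 3 leaves only the coefficients of bounded degree to be estimated. These involve boundedly many servers at a time, so a crude bound is enough.

Fix $B\ge n$, an initial state $x$ of level at most $B$, and $t_0\ge0$. For $t\ge t_0$, let $\Omega_t$ be the event that all customers in service at time zero leave by $t_0$ and the level does not exceed $B$ during $[0,t]$. Put
$$\mu_t=\mathbb P_x[X(t)\in\cdot\,,\ \Omega_t]. \tag{4.8}$$
Then $\frac{d}{dt}\mu_t=\mu_t\mathcal G_B$ for $t\ge t_0$.

**Lemma 4.** *If $g$ represents $\mu_t$ and $t\ge t_0$, then for every $l\ge0$,*
$$\sum_N\sqrt{w_N}\,\|\Pi_l\Gamma g_N\|\le\sum_{i=0}^l\frac{(Cn)^i}{i!}.$$

*Proof.* Condition on the times up to $t$ at which each customer arrives, abandons, starts service, and completes service. These times depend on the phase paths only through the service durations. On $\Omega_t$, the phases of the customers in service are therefore conditionally independent. A customer who has been in service for time $u$ has phase density $e^{uH}\varphi/\bar F(u)$ with respect to $\gamma$. By Lemma 2, $\Lambda$ maps this density to $\mathbf 1+h_u$, where
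$$h_u\perp\mathbf 1,\qquad\|h_u\|\le\psi(u):=Ce^{-cu}/\bar F(u).$$
Let $u_1,\ldots,u_k$ be the times in service at $t$. Then $\sqrt{w_N}\,\Gamma g_N$ is the expectation, over $\Omega_t\cap\{N(t)=N\}$, of the symmetrization of $\bigotimes_j(\mathbf 1+h_{u_j})$. The part of this tensor of degree $i$ has norm at most the $i$th elementary symmetric polynomial of $\psi(u_1),\ldots,\psi(u_k)$.

To bound the mean of that polynomial, let $v\le t$. To each customer who started service at a time $v_0\in(0,v]$ and is in phase $j$ at time $v$, assign the number
$$\psi(t-v_0)\,\bar F_j(t-v).$$
Let $S_i(v)$ be the $i$th elementary symmetric polynomial of these numbers. Since $\bar F_j(t-v)$ solves the backward equation, the passage of time, phase changes, and completions together give $S_i$ zero drift. Services start at rate at most $\lambda+\kappa n\le Cn$. A start at time $v$ increases $S_i$ by at most $\psi(t-v)\bar F(t-v)S_{i-1}(v-)$ in conditional mean. Thus, for $i\ge1$,
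$$\mathbb ES_i(v)\le Cn\int_0^ve^{-c(t-u)}\,\mathbb ES_{i-1}(u)\,du.$$
Since $S_0=1$, iteration gives $\mathbb ES_i(t)\le(Cn)^i/i!$. ∎

**Proposition 1.** *The measure in (4.8) satisfies $\|\mu_t\|_\theta\le(2n)^C$ for all $t\ge t_0+CB$.*

*Proof.* Let $f(t)$ represent $\mu_t$ in the variables (4.2). It vanishes above level $B$. By Lemma 3 and Lemma 4 with $l=K$,
$$\frac12\frac d{dt}\|f\|^2=\langle\widetilde{\mathcal L}f,f\rangle\le-\|f\|^2+(2n)^C.$$
We have $\tau\ge1/2$ and $w_N\ge e^{-\lambda}(\lambda/n)^k\ge e^{-Cn}$. So Lemma 4 with $l=n$ gives $\|f(t_0)\|\le e^{CB}$. The result follows from Gronwall's inequality and $\|\mu_t\|_\theta\le\|f(t)\|$. ∎

*Proof of Theorem 2.* Start from the empty state, take $t_0=0$ and $t=CB$, and let $B\to\infty$. By (2.4), $\mathbb P[\Omega_t]\to1$, so $\mu_t\to\pi$ at every state. Each level is finite, so every coefficient converges. Apply Proposition 1 and Fatou's lemma. ∎

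## 5. Convergence and computational complexity

We need to know that a small residual in the balance equations implies a small error. A polynomial loss is affordable, because the coefficients decay geometrically.

**Proposition 2.** *Let $B\ge M$. Every signed measure $\mu$ of total mass zero on levels $0,\ldots,B$ satisfies $|\mu|_1\le B^C|\mu\mathcal G|_1$.*

*Proof of Theorem 1.* Call a quantity *negligible* if it is at most $B^Ce^{-cC_*L}$, with $c$ and $C$ independent of $C_*$. We have $L\ge1$ and $B\le2C_*e^{2L}$. Hence a negligible quantity is at most $\varepsilon/10$ once $C_*$ is large enough.

*The residual is negligible.* Let $\mu_t$ be as in (4.8), with $x$ the empty state and $t_0=0$. Put
$$t_*=e^{\eta B/2},\qquad\bar\mu=\frac1{t_*}\int_{t_*}^{2t_*}\mu_t\,dt.$$
For large $C_*$, Proposition 1 applies at all times $t\ge t_*$, and (2.4) shows that $\bar\mu$ has mass at least $1/2$. Thus $\|\bar\mu\|_\theta\le B^C$, and
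$$\|\bar\mu\mathcal G_B\|=\|\mu_{2t_*}-\mu_{t_*}\|/t_*$$
is negligible.

Delete the coefficients of $\bar\mu$ of weight greater than $m$. This preserves the mass and changes $\bar\mu$ by at most $B^Ce^{-\theta m}$ in norm. By (3.5), the map $\mu\mapsto\mu\mathcal G_B$ has norm at most $CB$. After normalization we obtain a feasible point of (3.6) with negligible residual. By optimality and (3.1), $|\hat\pi\mathcal G_B|_1$ is negligible.

*The error is negligible.* Take $t=CB^2$ as in (2.5). We have
$$|\hat\pi-\hat\pi e^{t\mathcal G_B}|_1\le t\,|\hat\pi\mathcal G_B|_1.$$
The absolute mass of $\hat\pi$ on level $B$ is therefore at most
$$t\,|\hat\pi\mathcal G_B|_1+CM^2e^{-\eta B}|\hat\pi|_1.$$
The measures $\hat\pi\mathcal G$ and $\hat\pi\mathcal G_B$ differ only by the arrival flow out of level $B$. Hence $|\hat\pi\mathcal G|_1\le\delta(1+|\hat\pi|_1)$ with $\delta$ negligible.

Let $\pi_B$ be $\pi$ conditioned on $\{N\le B\}$. The stationary flows between levels $B$ and $B+1$ balance, so $|\pi_B\mathcal G|_1=2\lambda\pi_B[N=B]$. By Lemma 1, this quantity and $|\pi_B-\pi|_1$ are negligible. Proposition 2 now gives
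$$|\hat\pi-\pi_B|_1\le\delta_1\big(1+|\hat\pi-\pi_B|_1\big)$$
with $\delta_1$ negligible. It follows that $|\hat\pi-\pi|_1$ is negligible. The mean queue lengths differ by at most $B|\hat\pi-\pi|_1+\mathbb E_\pi[N;N>B]$, which is negligible too.

*Operation count.* Computing $\gamma$ and $(H_{ij})$ takes $O(d^3)$ operations. By (3.2), this also gives the coordinates of $\varphi$ and $s$.

By (3.3), $\mathcal L$ raises the weight by at most one. It also changes the level by at most one. An integer $j$ has at most $e^{3\sqrt j}$ partitions. So the number $m_0$ of partitions of weight at most $m+1$, with parts less than $d$, satisfies
$$m_0\le\min\big\{(m+2)e^{3\sqrt{m+1}},\ (m+2)^{d-1}\big\}.$$
The formulas of Section 3.3 express each column of $\mathcal L$ on $\mathcal V$ as a sum of $O(m^2)$ terms, which can be listed in $O(m^3)$ operations.

The Gram matrix $A$ of (3.6) is positive definite and block pentadiagonal, with $B+1$ diagonal blocks of order at most $m_0$. Let $b$ have entry $\sqrt{w_N}$ at $(N,\emptyset)$ and zero elsewhere. The coefficient vector of $\hat\pi$ is $A^{-1}b/(b'A^{-1}b)$. Forming $A$ and solving by banded Cholesky factorization takes $O(B(m^3m_0+m_0^3))$ operations. Both stated bounds follow. ∎

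## 6. Concluding remarks

Under (2.1), the stationary distribution of the $M/Ph/n+M$ queue is described to accuracy $\varepsilon$ by $\exp(O(\sqrt{\log(M/\varepsilon)}))$ numbers per level, and these numbers solve one banded linear system. The number of phases enters the cost bound only through the reduction of a single $d\times d$ matrix.

The result is a complexity bound in exact arithmetic. We have not optimized the dependence of the constants on $\kappa$, analyzed round-off error, or run numerical experiments. The bounds are not uniform over phase-type approximations of deterministic or lognormal service times, because $\kappa$ grows along such approximations. Renewal arrivals and general patience times, which the diffusion models of He and Dai allow, are not covered. Renewal arrivals in particular seem to require a different reference density, since the loss system then has no product form in general.

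## Appendix

### Proof of Proposition 2

Replacing $B$ by a constant multiple, we may assume that $B/M$ exceeds any given constant. Put $\ell=\log B$, $t_1=B^4$, and
$$\bar P_x=\frac1{t_1}\int_{t_1}^{2t_1}\mathbb P_x[X(t)\in\cdot\,]\,dt.$$
The *overlap* of two probability distributions is the mass of their pointwise minimum. We will find a set $\mathcal S$ and a time $t_2\le B^C$ with two properties:

(a) $\bar P_x(\mathcal S)\ge B^{-6}$ for every $x$ of level at most $B$.

(b) The distributions of $X(t_2)$ from any two states in $\mathcal S$ have overlap at least $B^{-C}$.

Let $\mathcal K$ be the kernel $\bar P$ followed by $t_2$ time units of the queue. By (a) and (b), any two of its rows on levels $0,\ldots,B$ have overlap at least $B^{-C}$. Hence $|\mu\mathcal K|_1\le(1-B^{-C})|\mu|_1$. On the other hand, $|\mu-\mu\mathcal K|_1\le(2t_1+t_2)|\mu\mathcal G|_1$. The proposition follows.

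There are two cases.

- *Case 1:* $n-\lambda\ge1/M$. Put $\mathcal A=\{N<n\}$, $T_*=T$, and $k_*=\lambda$.
- *Case 2:* $n-\lambda<1/M$. Put $\mathcal A=\{N\ge n\}$, $T_*=T+sp'$, and $k_*=n$. Here (2.2) forces $\alpha\ge n/M$, so $n-\lambda\le\alpha$.

**Step 1: proof of (a).** By (2.5), $\mathbb E_xN(t)^2\le CM^4$ for $t\ge t_1$. Dynkin's formula and (2.6) then give
$$\big|\bar P_x(n-k)-(n-\lambda)-\alpha\bar P_x(q)\big|\le CB^{-2},$$
where $\bar P_x(\cdot)$ also denotes expectation. In Case 1, this yields $\bar P_x(\mathcal A)\ge1/(2nM)$. In Case 2, if $\bar P_x(\mathcal A)<B^{-5}$, the Cauchy–Schwarz inequality would give
$$1-B^{-5}\le\bar P_x(n-k)\le1/M+CB^{-1/2}.$$
This is false because $M\ge2$ and $B$ is large. So $\bar P_x(\mathcal A)\ge B^{-5}$ in both cases.

The matrix $T+sp'$ generates the phase of a server that is always busy, and $\gamma$ is its stationary distribution. We claim that, entrywise,
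$$e^{T+sp'}\ge c\,\mathbf 1p'. \tag{A.1}$$
Uniformize at rate $2\kappa$ and put $j_0=\lceil4\kappa^2\rceil$. From any phase, a completion occurs within $j_0$ steps with probability at least $1/2$. The new phase has distribution $p$, and each later step leaves it unchanged with probability at least $1/2$. Exactly $j_0$ steps occur in unit time with probability at least $c$. This proves (A.1).

By (2.3) in Case 1 and (A.1) in Case 2, the entries of $e^{tT_*}T_*s$ are at most $Ce^{-2c_0t}$ in absolute value, for some $c_0>0$ depending only on $\kappa$. For $x\in\mathcal A$, put
$$\Delta_x(t)=(z-k_*\gamma)'e^{tT_*}s,\qquad\Xi(x)=\int_0^\infty e^{c_0t}\Big|\frac{d}{dt}\Delta_x(t)\Big|\,dt.$$
Since $\Delta_x(t)\to0$, we have $|\Delta_x(t)|\le\Xi(x)e^{-c_0t}$.

Under the multinomial distribution on a level, $\Xi$ is a function of $k$ independent phases. Changing one phase changes $\Xi$ by at most $C$. Bounding the variance at each $t$ shows that the mean of $\Xi$ is at most $C\sqrt n+C|k-k_*|$. By the bounded differences inequality (McDiarmid, 1989), $\Xi$ exceeds its mean by $y$ with probability at most $e^{-cy^2/n}$.

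In Case 2, $k=k_*$ on $\mathcal A$. In Case 1, $w_k\le(n+1)e^{-\lambda}\lambda^k/k!$, so the levels in $\mathcal A$ with $|k-\lambda|>y$ have total weight at most $2(n+1)e^{-y^2/(4n)}$. Define
$$\mathcal S=\{x\in\mathcal A:\ N\le B^3,\ \Xi(x)\le C_0\sqrt{n\ell}\}.$$
By taking $C_0$ large, the $r$-measure of $(\mathcal A\setminus\mathcal S)\cap\{N\le B^3\}$ can be made smaller than any given negative power of $B$.

Apply Proposition 1 with truncation level $B^3$ and $t_0=t_1/2$. It gives $\|\mu_t\|\le B^C$ on $[t_1,2t_1]$. By (2.3) and (2.4), $\mathbb P_x[\Omega_t^c]\le B^{-6}$ on this interval. The Cauchy–Schwarz inequality now gives $\bar P_x(\mathcal A\setminus\mathcal S)\le2B^{-6}$ for a suitable $C_0$. This proves (a). We also have
$$|\Delta_x(t)|\le C\sqrt{n\ell}\,e^{-ct}\qquad\text{for }x\in\mathcal S. \tag{A.2}$$

**Step 2: preparations for (b).** Put $h=1$ in Case 1 and $h=1/\alpha$ in Case 2. Define
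$$u_0=0,\qquad u_1=\frac1{\kappa n},\qquad u_{j+1}=u_j+(u_j\wedge h)\quad\text{for }j\ge1.$$
Let $I_j=[u_j,u_{j+1}]$, and let $h_j$ be its length. At most $C\ell$ of these intervals are shorter than $h$. We take $t_2=u_J$ with $J=\lceil C_2\ell\rceil$, where $C_2$ is a large constant.

We use two elementary facts. First, let $\mathbb Q$ be obtained from $\mathbb P$ by changing the arrival rate to a deterministic function $\lambda(t)$ on a bounded interval. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives
$$\mathbb P[E]\ge\mathbb Q[E]^2\exp\Big(-\int\frac{(\lambda(t)-\lambda)^2}{\lambda}\,dt\Big) \tag{A.3}$$
for every event $E$.

Second, let $Z^\circ$ be the vector of phase counts in one of the following systems: at most $n$ independent customers; $n$ independent servers that are always busy; or an initially empty infinite-server queue with deterministic arrival rate at most $\lambda$. For a vector $b$ with entries bounded by $C$, put $G=b'(Z^\circ-\mathbb EZ^\circ)$. Then
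$$\mathbb EG(t)^2\le Cn,\qquad\mathbb E\sup_{u\le t\le u+y}(G(t)-G(u))^2\le Cny. \tag{A.4}$$
The first bound follows from independence. For $y\le1$, the second follows from Doob's inequality. Indeed, $G$ is a martingale with variance rate at most $Cn$ plus the time integral of another process of the same form. For $y>1$, cover the interval by unit intervals and use the first bound as well.

Fix $x,\tilde x\in\mathcal S$. A tilde marks the system started from $\tilde x$.

**Step 3: proof of (b) in Case 1.** Run two infinite-server queues from $x$ and $\tilde x$, with the same new customers and the same service paths for them. Let $O(t)$ and $\tilde O(t)$ count the remaining initial customers, and let $Y(t)$ count the new customers present. Suppose that
$$Y+(O\vee\tilde O)\le n\ \text{ on }[0,t_2],\qquad O(t_2)=\tilde O(t_2)=0.$$
Then both systems behave as $n$-server queues up to $t_2$, and they agree at $t_2$. It suffices to show that this event has probability at least $B^{-C}$.

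We have $\mathbb EO(t)+\mathbb EY(t)=\lambda+\int_t^\infty\Delta_x(u)\,du$. This function is at most $n$ at $t=0$ and at $t=\infty$. By (A.2), it is at most $n+C\sqrt{n\ell}\,(t\wedge e^{-ct})$. For $1\le j<J$, put
$$\xi_j=(nh_j)^{-1/2}\sup_{t\in I_j}\big((O\vee\tilde O)(t)+\mathbb EY(t)-n\big)^+.$$
By (A.4), $\mathbb E\sum_j\xi_j^2\le C\ell$. Take $C_2$ large. With probability at least $1/2$, all initial customers leave by $t_2$ and $\sum_j\xi_j^2\le C\ell$. Condition on such paths of the initial customers.

Let $E_j$ be the event that $Y+(O\vee\tilde O)\le n$ on $I_j$. Then $\mathbb P[E_0]\ge e^{-\lambda u_1}\ge e^{-1}$. For $j\ge1$, put $\delta=C_3(1+\xi_j)/\sqrt{nh_j}$.

Suppose that $\delta\le1$. Reduce the arrival rate to $(1-\delta)\lambda$ on $[u_j-h_j,u_j]$. By (2.3), this lowers $\mathbb EY$ throughout $I_j$ by at least
$$\delta\lambda h_je^{-2\kappa}\ge cC_3(1+\xi_j)\sqrt{nh_j}.$$
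For a large constant $C_3$, (A.4) and Chebyshev's inequality give $\mathbb Q[E_j]\ge1/2$. The integral in (A.3) equals $\delta^2\lambda h_j\le C(1+\xi_j)^2$.

Suppose instead that $\delta>1$, so that $\lambda h_j\le C(1+\xi_j)^2$. The event that $Y=0$ on $I_j$ implies $E_j$ and has probability at least $e^{-2\lambda h_j}$.

In either situation, $\mathbb P[E_j]\ge\exp(-C(1+\xi_j)^2)$. The events $E_j$ are decreasing in the Poisson process of new customers marked with their service paths. Decreasing events of a Poisson process are positively correlated, by the Harris–FKG inequality (Last and Penrose, 2017, Chapter 20). Hence $\mathbb P[\bigcap_{j<J}E_j]\ge e^{-C\ell}$, as required.

**Step 4: proof of (b) in Case 2.** Let every server start a new service immediately after each completion, and let $S(t)$ count the completions. Attach a Poisson clock of rate $\alpha$ to each queue position $i\ge1$. Let $Q$ start at the queue length of $x$. It increases at arrivals, decreases at completions, and decreases at a tick of clock $i$ if $Q\ge i$. This system has the law of the queue until $Q$ becomes negative.

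Construct $\tilde S$ and $\tilde Q$ with the same arrivals and clocks. The server paths are independent of the arrivals and clocks. Let the two sets of servers run independently until time one. After that, pair them and use (A.1) to couple each pair, so that its coupling time has an exponential tail.

For $0\le j<J$, put
$$\xi_j=(nh_j)^{-1/2}\max_{S^\circ\in\{S,\tilde S\}}\ \sup_{u_j\le u\le t\le u_{j+1}}\big(S^\circ(t)-S^\circ(u)-\lambda(t-u)\big),$$
and put $\xi_J=0$. The mean completion rate is $n+\Delta_x(t)$, and $(n-\lambda)h_j\le1\le C\sqrt{nh_j}$. The process $S(t)-nt-\zeta'Z^\circ(t)$ is a martingale with variance rate at most $Cn$. So (A.2), (A.4), and Doob's inequality give $\mathbb E\sum_j\xi_j^2\le C(\ell+J)$.

There is no completion in $I_0$ with probability at least $e^{-2}$. Hence, with probability at least $e^{-2}/2$, all of the following hold:

- There is no completion in $I_0$.
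- $\sum_j\xi_j^2\le C(\ell+J)$.
- All pairs of servers have coupled by a time $t_3=C\ell$, with at most $B^3$ completions by then. Here $C$ does not depend on $C_2$.

Condition on such server paths. For a large constant $C_4$, put
$$K_j=C_4\sum_{i=j}^J2^{j-i}(1+\xi_i),\qquad a_j=K_j\sqrt{nh_j},\qquad\bar q_j=\lceil4a_j\rceil.$$
Then $a_j\ge cC_4$, $a_1\le2a_0$, $a_{j+1}\le3a_j$, and $\sum K_j^2\le4C_4^2\sum(1+\xi_j)^2$. Under $\mathbb Q$, let the arrival rate on $I_j$ be
$$\lambda_j=\lambda+\alpha\bar q_j+3a_j/h_j.$$
Since $\alpha h_j\le1$, we have $(\lambda_j-\lambda)h_j\le8a_j$. The integral in (A.3) is therefore at most $C\sum K_j^2$.

For $u\le t$ in $I_j$, let $A_j(u,t)$ be the number of arrivals in $(u,t]$, minus the number of completions, minus the number of ticks of the first $\bar q_j$ clocks. The arrivals and these ticks on $I_j$ have total variance at most $\lambda h_j+13a_j$. Also $\xi_j\sqrt{nh_j}\le a_j/2$. By Kolmogorov's inequality, with $\mathbb Q$-probability at least $1-C/C_4$, both systems satisfy
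$$A_j(u,t)\ge3a_j(t-u)/h_j-a_j\qquad\text{for all }u\le t\text{ in }I_j. \tag{A.5}$$
These events are independent for different $j$. Fix $C_4$ so that they all hold with probability at least $e^{-J/4}$.

While $Q\le\bar q_j$, only the first $\bar q_j$ clocks act. Apply (A.5) from the last time before $t$ at which $Q$ came down to $\bar q_j$, or from $u_j$ if there is no such time in $I_j$. This gives
$$Q(t)\ge\min\big\{3a_j,\ Q(u_j)-a_j+3a_j(t-u_j)/h_j\big\}\qquad\text{for }t\in I_j.$$
On $I_0$, $Q$ stays nonnegative because there is no completion, and $Q(u_1)\ge2a_0\ge a_1$. By induction, $Q(u_j)\ge a_j$ for $j\ge1$, and $Q\ge0$ on $[0,t_2]$. The same holds for $\tilde Q$.

Arrivals and ticks never increase $|Q-\tilde Q|$, so this difference is at most $2B^3$ at time $t_3$. After $t_3$, the completions coincide. While both queues are nonnegative, the difference then decreases by one at rate $\alpha|Q-\tilde Q|$. The $\mathbb Q$-probability that both stay nonnegative and still differ at $t_2$ is thus at most
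$$2B^3e^{-\alpha(t_2-t_3)}\le e^{C\ell-J},$$
with $C$ independent of $C_2$. For large $C_2$, this is at most $\frac12e^{-J/4}$.

So with $\mathbb Q$-probability at least $\frac12e^{-J/4}$, both queues stay nonnegative and the two systems agree at $t_2$. Since $J+\sum K_j^2\le C\ell$, (A.3) shows that this event has $\mathbb P$-probability at least $e^{-C\ell}$. This proves (b) and completes the proof. ∎
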